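# Globally Convergent Lie-Bracket Algorithms for Eigenvalue Calculations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-bracket algorithm of Moore, Mahony, and Helmke discretises Brockett's double-bracket flow. Its convergence theorem is local as regards rate, and it allows convergence to unstable equilibria. In this paper the diagonal of each iterate is sorted, and the target matrix is replaced by a coordinate projection chosen by an explicit rule. The resulting recursion converges to the ordered diagonal form from every real symmetric initial matrix, repeated eigenvalues included. Relative accuracy $\epsilon$ is reached in $O(\kappa\log(n/\epsilon))$ steps, where, for a simple spectrum, $\kappa$ is the spread of the eigenvalues times the sum of their reciprocal gaps. The rule uses no information about the gaps. For every simple spectrum with $n\ge4$, the exponential rate is optimal up to an absolute constant among all sequences of diagonal targets obeying the same bound on the step length, even locally. With longer steps, a simple spectrum admits quadratic convergence per cycle of $\lceil n/2\rceil$ steps.

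**Key words.** eigenvalue decomposition, double-bracket flow, global convergence, iteration complexity

**AMS subject classifications.** 15A18, 65F15

## 1. Introduction

Brockett [4] and Chu and Driessel [6] showed that a symmetric matrix can be diagonalised by the isospectral gradient flow $\dot H=[H,[H,N]]$. Here $[X,Y]=XY-YX$, and the *target matrix* is $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_n$. Moore, Mahony, and Helmke [13] derived from this flow the *Lie-bracket algorithm*

$$H_{k+1}=e^{-\alpha_k[H_k,N]}H_ke^{\alpha_k[H_k,N]}.\tag{1}$$

Writing $X=[H_k,N]$ and $\|\cdot\|$ for the Frobenius norm, their two time-steps are

$$\alpha^c=\frac1{4\|H_0\|\|N\|},\qquad \alpha^*=\frac1{2\|X\|}\log\left(1+\frac{\|X\|^2}{\|H_0\|\|[N,X]\|}\right).\tag{2}$$

Their main result [13, Theorem 4.4] is that every solution tends to one of as many as $n!$ diagonal equilibria. The ordered equilibrium $\Lambda$ is locally exponentially stable and the others are unstable. No iteration bound for reaching $\Lambda$ can hold for all initial conditions, since a solution may remain near an unstable equilibrium for an arbitrarily long time.

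Later work has addressed the time-step, the unstable equilibria, and the target. Brockett [5] gave another step-size rule, and Smith [18] developed Newton and conjugate gradient methods. Saddle-avoidance theorems [10], [14] exclude unstable limits for almost every initial condition, under hypotheses on the time-steps, but do not count iterations. Siegel [17] determined the weights that minimise the condition number of Brockett's cost at its minimiser. Aghaei Saem, Sahebi, Holmes, and Suzuki [1] showed that, in the linearised regime, the gaps of an optimal target are inversely proportional to the eigenvalue gaps. Such a target requires knowledge of the spectrum.

Targets that vary with $k$ have been studied in quantum computation by Gluza [7] and by Li et al. [11], who found numerically that optimising the target at each step is advantageous. For the target $\operatorname{diag}(H_k)$, a Cayley update, and a simple spectrum, Li and Feng [12] proved almost sure convergence. They also obtained an explicit rate after an entry time that depends on the initial condition.

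In this paper we give a rule for choosing the target under which every initial condition satisfies

$$\|H_k-\Lambda\|\le\tfrac12\,n(\lambda_1-\lambda_n)\,e^{-k/(536\kappa)}.$$

For a simple spectrum $\lambda_1>\dots>\lambda_n$,

$$\kappa=(\lambda_1-\lambda_n)\sum_{j=1}^{n-1}\frac1{\lambda_j-\lambda_{j+1}},$$

which is the local condition number of the best fixed target. Thus, up to a constant, the local rate of an optimally tuned target is attained globally and without tuning. We also prove that, for simple spectra and short steps, no other rule improves this rate by more than a constant factor. To our knowledge, neither the global estimate nor the lower bound for varying targets has been obtained before.

Combining rotations with sorting is the idea behind Hüper's Sort-Jacobi method [9], and our choice of target is analogous to Jacobi's choice of the largest pivot. The principal new ingredients are a descent estimate for projection targets (Lemma 3.1) and a global error bound for matrices with ordered diagonal (Proposition 4.3).

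Section 2 defines the algorithm and §3 justifies its time-step. The convergence theorem is proved in §4. There we also show that sorting alone makes (1) globally exponentially convergent with either time-step in (2). Section 5 contains the lower bounds and treats long steps. Eigenvectors and singular values are considered in §6, implementation in §7, and §8 concludes.

## 2. The sorted Lie-bracket algorithm

Let $H_0$ be a real symmetric $n\times n$ matrix that is not a multiple of the identity, and let $M(H_0)$ be the set of matrices orthogonally similar to it. Write

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1\ge\dots\ge\lambda_n,$$

for its eigenvalues. Let the distinct eigenvalues be $\nu_1>\dots>\nu_d$, with multiplicities $n_1,\dots,n_d$, and define

$$g_a=\nu_a-\nu_{a+1},\qquad S=\lambda_1-\lambda_n,\qquad \Gamma=\sum_{a=1}^{d-1}\frac{n_a^2+n_{a+1}^2}{2g_a},\qquad\kappa=S\Gamma.\tag{3}$$

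Put $c_a=(n_a+n_{a+1})/2$. Then $\sum c_a\ge n/2$, and the Cauchy–Schwarz inequality gives

$$\Gamma\ge\sum_a\frac{c_a^2}{g_a},\qquad \kappa\ge\Big(\sum_ac_a\Big)^2\ge\frac{n^2}4.\tag{4}$$

For a simple spectrum the same argument gives $\kappa\ge(n-1)^2$.

The spectral norm is written $\|\cdot\|_2$, and $E(H)$ is the off-diagonal part of $H=(h_{ij})$. We call $H$ *ordered* if $h_{11}\ge\dots\ge h_{nn}$. The matrix $\operatorname{sort}(H)=\Pi^TH\Pi$ is obtained from the permutation matrix $\Pi$ that orders $H$ and keeps tied diagonal entries in their existing order. Replacing $H_0$ by $\operatorname{sort}(H_0)$, we take the initial condition to be ordered.

For $1\le p<n$ let

$$P_p=\begin{pmatrix}I_p&0\\0&0\end{pmatrix},\qquad w_p(H)=\sum_{i\le p<j}(j-i)h_{ij}^2,\qquad w(H)=\max_pw_p(H).$$

Fix a number $s\ge S$. A choice with $s\le4S$ is computed in §7. The *sorted Lie-bracket algorithm* is

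$$\begin{gathered}H_{k+1}=\operatorname{sort}\left(e^{-\alpha_k[H_k,N_k]}H_ke^{\alpha_k[H_k,N_k]}\right),\\ N_k=P_{p_k},\qquad\alpha_k=\frac1{s+2\sqrt{w(H_k)}},\end{gathered}\tag{5}$$

where $p_k$ is the smallest index maximising $w_p(H_k)$.

Although the target varies, progress will be measured by a fixed potential. For $A=\operatorname{diag}(a_1,\dots,a_n)$ and $H\in M(H_0)$ put

$$F_A(H)=\operatorname{tr}A(\Lambda-H)=\tfrac12\left(\|H-A\|^2-\|\Lambda-A\|^2\right).$$

This is the least squares potential of [13], halved and normalised to vanish at $\Lambda$. We shall use

$$F=F_R,\qquad R=\operatorname{diag}(r_1,\dots,r_n),\qquad r_i=\frac{n+1}2-i.$$

A *block* is a maximal set of indices on which $\lambda_i$ is constant. The matrix $\bar A$ is obtained by averaging the diagonal entries of $A$ over each block.

**Lemma 2.1.** *Let $H\in M(H_0)$ and $a_1\ge\dots\ge a_n$.*

(a) *$0\le F_A(\operatorname{sort}(H))\le F_A(H)$.*

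(b) *$\|H-\Lambda\|^2=2F_\Lambda(H)\le2SF(H)$.*

(c) *If $H$ is ordered, then $F_A(H)\le F_{\bar A}(H)$ and $F(H)\le n^2S/8$.*

*Proof.* By Schur's majorisation theorem [3], the sums $\delta_p=\sum_{i\le p}(\lambda_i-h_{ii})$ are nonnegative, and $\delta_n=0$. Summation by parts gives

$$F_A(H)=\sum_{p=1}^{n-1}(a_p-a_{p+1})\delta_p\ge0.\tag{6}$$

The rearrangement inequality completes (a). Part (b) follows from the definition of $F_\Lambda$ and from (6), since $F=\sum\delta_p$.

If $H$ is ordered, Chebyshev's sum inequality on each block gives $\operatorname{tr}AH\ge\operatorname{tr}\bar AH$, while $\operatorname{tr}A\Lambda=\operatorname{tr}\bar A\Lambda$. The same inequality on all indices gives $\operatorname{tr}RH\ge0$, because $\sum r_i=0$. Hence

$$F(H)\le\operatorname{tr}R\Lambda\le\frac S2\sum_i|r_i|\le \frac{n^2S}8.\qquad\square$$

## 3. Step-size selection

A step with target $P_p$ is not a gradient step for $F$, so the descent estimates of [13] do not apply. Its first-order effect is to lower $F$ at the rate $2w_p$. We need a remainder bound of the same order, with no factor depending on $n$. This is where the maximality of $w_p$ is used.

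**Lemma 3.1.** *Let $H\in M(H_0)$, let $w=w(H)=w_p(H)$, and put $X=[H,P_p]$. For all $t\ge0$,*

$$F(e^{-tX}He^{tX})\le F(H)-2tw+t^2w\,(S+2\sqrt w).\tag{7}$$

*Proof.* Adding multiples of the identity to $H$ and $R$ changes neither $X$, nor $w$, nor

$$\Delta:=\operatorname{tr}R(e^{-tX}He^{tX}-H).$$

We may therefore assume $\|H\|_2=S/2$ and replace $R$ by

$$R'=\operatorname{diag}(p+\tfrac12-i)=QJQ,$$

where $J=2P_p-I$, $Q=\operatorname{diag}(q_i)$, and $q_i=|p+\frac12-i|^{1/2}$.

The only possibly nonzero entries of $X$ are $x_{ji}=-x_{ij}=h_{ij}$ for $i\le p<j$. For these indices $q_i^2+q_j^2=j-i$. Consequently

$$\operatorname{tr}(R'HX)=\|QX\|^2=\|XQ\|^2=w.\tag{8}$$

Set $V=e^{tX}-I$. Since $X$ is skew-symmetric, the spectral theorem and the bounds $|e^{\mathrm iy}-1|\le|y|$ and $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ give

$$V=YX=tX+XZX,\qquad\|Y\|_2\le t,\qquad\|Z\|_2\le t^2/2.$$

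It follows from (8) that

$$\begin{aligned}\Delta&=2\operatorname{tr}(R'HV)+\operatorname{tr}(R'V^THV)\\
&=2tw+2\operatorname{tr}\big(J(QHX)Z(XQ)\big)+\operatorname{tr}\big(J(YXQ)^TH(YXQ)\big)\\
&\ge2tw-t^2\sqrt w\,\|QHX\|-\tfrac12t^2Sw.\end{aligned}\tag{9}$$

To estimate $QHX$, let $C=QHQ^{-1}-H$. Using $q_i^2+q_j^2\le(q_i+q_j)^2$ and $|q_i^2-q_j^2|\le|j-i|$, we obtain

$$\begin{aligned}\|C\|^2&=\sum_{i<j}h_{ij}^2\frac{(q_i-q_j)^2(q_i^2+q_j^2)}{q_i^2q_j^2}\\
&\le\sum_{i<j}(j-i)h_{ij}^2\,|q_i^{-2}-q_j^{-2}|\\
&\le\sum_{l=1}^{n-1}w_l(H)\,|q_l^{-2}-q_{l+1}^{-2}|.\end{aligned}$$

The positive sequence $q_l^{-2}$ rises to the value $2$ and then falls, so its total variation is at most $4$. As $w_l(H)\le w$ for every $l$, we have $\|C\|\le2\sqrt w$. Thus

$$\|QHX\|=\|(H+C)QX\|\le(S/2+2\sqrt w)\sqrt w,$$

and substitution in (9) proves (7). $\square$

Taking $t=\alpha_k$ and using Lemma 2.1(a), we see that every step of (5) satisfies

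$$F(H_k)-F(H_{k+1})\ge\alpha_kw(H_k)=\phi(w(H_k)),\qquad\phi(y):=\frac y{s+2\sqrt y}.\tag{10}$$

The function $\phi$ is increasing on $[0,\infty)$.

## 4. Global stability analysis

In view of (10), exponential convergence follows once $F$ is bounded by a multiple of $w$ on the set of ordered matrices. Two lemmas prepare for this bound.

**Lemma 4.1.** *Every symmetric $H$ satisfies $\|E(H)\|_2^2\le12w(H)$. If $H\in M(H_0)$ is ordered, then $\|(H-\Lambda)e_i\|^2\le14w(H)$ for each coordinate vector $e_i$.*

*Proof.* Let $x$ be a unit vector and $w=w(H)$. A pair $i<j$ satisfies $i\le p<j$ for exactly $j-i$ values of $p$. Hence, by Cauchy–Schwarz,

$$|x^TE(H)x|=2\Big|\sum_p\sum_{i\le p<j}\frac{h_{ij}x_ix_j}{j-i}\Big|\le2\sqrt w\sum_p\Big(\sum_{i\le p<j}\frac{x_i^2x_j^2}{(j-i)^3}\Big)^{1/2}.$$

Now $j-i$ is the arithmetic mean of the positive odd numbers $2(p-i)+1$ and $2(j-p)-1$, and so is at least their geometric mean. The last inner sum is therefore at most $A_pB_p$, where

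$$A_p=\sum_{i\le p}\frac{x_i^2}{(2(p-i)+1)^{3/2}},\qquad B_p=\sum_{j>p}\frac{x_j^2}{(2(j-p)-1)^{3/2}}.$$

Each of $\sum A_p$ and $\sum B_p$ is at most

$$\sum_{l\ge0}(2l+1)^{-3/2}\le1+\tfrac12\int_2^\infty y^{-3/2}dy=1+2^{-1/2}<\sqrt3,$$

where the comparison with the integral uses convexity. Since $2\sqrt{A_pB_p}\le A_p+B_p$, we obtain $\|E(H)\|_2\le2\sqrt{3w}$.

If $H$ is ordered, Weyl's perturbation inequality [3] gives

$$|\lambda_i-h_{ii}|\le\|E(H)\|_2.\tag{11}$$

Also $\sum_{j\ne i}h_{ij}^2\le w_{i-1}+w_i\le2w$, with $w_0=w_n=0$. Adding this to the square of (11) proves the second assertion. $\square$

The next lemma is a weighted discrete form of the Hardy–Littlewood maximal inequality [8]. We include the classical proof, which rests on the covering argument of Riesz [16].

**Lemma 4.2.** *For positive numbers $c_a,g_a$, $1\le a<d$, let*

$$M_a=\max_{a\le b<d}\frac{c_a+\dots+c_b}{g_a+\dots+g_b}.$$

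*Then $\sum g_aM_a^2\le4\sum c_a^2/g_a$.*

*Proof.* Fix $y>0$. Take the smallest $a$ with $M_a>y$, and the smallest $b\ge a$ with $\sum_{l=a}^b(c_l-yg_l)>0$. By minimality of $b$, every final segment of this sum is positive. Thus $M_l>y$ for $a\le l\le b$.

Repeating the construction beyond $b$ partitions $\{a:M_a>y\}$ into such intervals, whence

$$y\sum_{M_a>y}g_a\le\sum_{M_a>y}c_a.$$

Integration over $y$ gives $\frac12\sum g_aM_a^2\le\sum c_aM_a$. Apply Cauchy–Schwarz to the right-hand side. $\square$

**Proposition 4.3 (Global error bound).** *Every ordered $H\in M(H_0)$ satisfies*

$$F(H)\le4\Gamma\max_i\|(H-\Lambda)e_i\|^2\le56\,\Gamma\,w(H).\tag{12}$$

*Proof.* Write $H=U\Lambda U^T$ with $U=(u_{ij})$ orthogonal, and let $\bar r_i$ be the diagonal entries of $\bar R$. These are nonincreasing. By Lemma 2.1(c), and by (6) applied to $U^T\Lambda U$,

$$F(H)\le F_{\bar R}(U\Lambda U^T)+F_{\bar R}(U^T\Lambda U)=\sum_{i,j}u_{ij}^2(\bar r_i-\bar r_j)(\lambda_i-\lambda_j).$$

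Define

$$K_i=\max_{j:\,\lambda_j\ne\lambda_i}\frac{\bar r_i-\bar r_j}{\lambda_i-\lambda_j}.$$

Since $\sum_ju_{ij}^2(\lambda_i-\lambda_j)^2=\|(H-\lambda_iI)e_i\|^2$, we obtain

$$F(H)\le\sum_iK_i\|(H-\Lambda)e_i\|^2.$$

It remains to show that $\sum K_i\le4\Gamma$. From block $a$ to block $a+1$, the value of $\bar r_i$ falls by $c_a$ and that of $\lambda_i$ falls by $g_a$. Let $M_a$ be as in Lemma 4.2, and let $M'_a$ be the corresponding maximum over intervals ending at $a$. Set $M_d=M_0'=0$. Then $K_i\le M_a+M'_{a-1}$ for $i$ in block $a$. Applying Lemma 4.2 in both directions and using (4),

$$\begin{aligned}\sum_iK_i&\le\sum_{a=1}^{d-1}(n_aM_a+n_{a+1}M'_a)\\
&\le\Big(\sum_a\frac{n_a^2+n_{a+1}^2}{g_a}\Big)^{1/2}\Big(\sum_ag_a\big(M_a^2+(M_a')^2\big)\Big)^{1/2}\\
&\le\sqrt{2\Gamma}\sqrt{8\Gamma}=4\Gamma.\end{aligned}$$

The second inequality of (12) follows from Lemma 4.1. $\square$

The preceding estimates combine to give the main result.

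**Theorem 4.4.** *Let $H_0$ be any real symmetric $n\times n$ matrix other than a multiple of the identity, permuted so as to be ordered. Let $S,\Gamma,\kappa$ be given by (3), let $s\ge S$, and put*

$$\rho=1-\frac1{67s\Gamma}.$$

*The sorted Lie-bracket algorithm (5) has the following properties.*

(i) *It preserves the spectrum, and $\Lambda$ is its only fixed point in $M(H_0)$.*

(ii) *$F(H_{k+1})\le\rho F(H_k)$ for every $k\ge0$.*

(iii) *The point $\Lambda$ is globally exponentially stable, with*

$$\|H_k-\Lambda\|\le\min\left\{\tfrac12nS,\ \sqrt{8\kappa}\,\|H_0-\Lambda\|\right\}\rho^{k/2}.$$

*In particular, if $s\le4S$, then $\|H_k-\Lambda\|\le\epsilon S$ for all $k\ge536\,\kappa\log(n/(2\epsilon))$.*

(iv) *Independently of the eigenvalue gaps, $F(H_k)\le n^4s/k$ for $k\ge1$. For $0<\epsilon\le S$, some $k\le10n^2s/\epsilon$ satisfies $\|E(H_k)\|_2\le\epsilon$. The diagonal entries of that iterate are within $\epsilon$ of the respective eigenvalues.*

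*Proof.* Write $F_k=F(H_k)$. By (12), $w(H_k)\ge y:=F_k/(56\Gamma)$. Lemma 2.1(c) and (4) give

$$y\le\frac{n^2S^2}{448\kappa}\le\frac{s^2}{112},$$

so that $s+2\sqrt y\le1.19s$. Hence (10) yields $F_k-F_{k+1}\ge\phi(y)\ge F_k/(67s\Gamma)$, which is (ii).

Each step is an orthogonal similarity, and $\Lambda$ is fixed. By (ii), any fixed point has $F=0$, and therefore equals $\Lambda$ by Lemma 2.1(b). This proves (i).

For (iii), use $\|H_k-\Lambda\|^2\le2S\rho^kF_0$ together with the bounds $F_0\le n^2S/8$ and $F_0\le4\Gamma\|H_0-\Lambda\|^2$. The latter comes from (12).

For (iv), inequality (11) and Lemma 4.1 give $F_k\le(n^2/4)\sqrt{12w(H_k)}$. Thus $w(H_k)\ge y':=4F_k^2/(3n^4)$, and $y'\le s^2/48$ by Lemma 2.1(c). It follows that $s+2\sqrt{y'}\le4s/3$ and

$$F_{k+1}\le F_k-\frac{F_k^2}{n^4s}.$$

While the potential is positive, $1/F_k$ therefore grows by at least $1/(n^4s)$ per step. This gives $F_k\le n^4s/k$.

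Finally, put $x=n^2s/\epsilon\ge4$ and $K=\lfloor5x\rfloor\ge4.75x$. Suppose that $\|E(H_k)\|_2>\epsilon$ for $K\le k<2K$. Each of these steps lowers $F$ by at least $\phi(\epsilon^2/12)\ge\epsilon^2/(19s)$. Then $K\epsilon^2/(19s)\le F_K\le n^4s/K$, so $K^2\le19x^2$, a contradiction. The last assertion follows from (11). $\square$

If the fixed target and the time-steps of [13] are retained, sorting still gives a global estimate. Its rate now depends on $N$.

**Proposition 4.5.** *Let $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $m=\min_i(\mu_i-\mu_{i+1})>0$. Let $\ell$ be the least number for which $\ell\Lambda-\bar N$ has nonincreasing diagonal. Use (1) with either time-step in (2), sorting initially and after every step, and stopping if $[H_k,N]=0$. Then, for every initial condition,*

$$F_N(H_{k+1})\le\left(1-\frac{m^2}{12\,\ell\,\|H_0\|\|N\|}\right)F_N(H_k),$$

*and $H_k\to\Lambda$ exponentially.*

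*Proof.* Let $H$ be ordered, with diagonal part $D$, and let $X=[H,N]$. By (6),

$$\|E(H)\|^2=\operatorname{tr}(\Lambda^2-D^2)=F_\Lambda(H)+F_D(H)\ge F_\Lambda(H).$$

Lemma 2.1(c) and (6) give $F_N(H)\le F_{\bar N}(H)\le\ell F_\Lambda(H)$. Therefore

$$\|X\|^2\ge m^2\|E(H)\|^2\ge m^2F_N(H)/\ell.\tag{13}$$

By [13, (14) and Lemma 3.3], the change in $2F_N$ under a step of length $t$ is bounded above by both $-2t\|X\|^2+t^2\|X\|^2/\alpha^c$ and

$$b(t)=-2t\|X\|^2+\frac{\|H_0\|\|[N,X]\|}{\|X\|}\left(e^{2t\|X\|}-1-2t\|X\|\right).$$

The first bound equals $-\alpha^c\|X\|^2$ at $t=\alpha^c$. For the second, $b'$ is convex, with $b'(0)=-2\|X\|^2$ and $b'(\alpha^*)=0$. Hence $b(\alpha^*)\le-\alpha^*\|X\|^2$.

Moreover, $\|[N,X]\|\le2\|N\|\|X\|$ and $y:=2\alpha^c\|X\|\le1$. Thus $\alpha^*\ge\alpha^cy^{-1}\log(1+y)\ge\alpha^c\log2$. In both cases $F_N$ falls by at least $\alpha^c\|X\|^2/3$, and sorting does not increase it. Now (13) gives the stated contraction. Convergence follows from $F_N\ge mF$ and Lemma 2.1(b). $\square$

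## 5. Optimality of the rate

Throughout this section the spectrum is fixed and simple, so that $g_j=\lambda_j-\lambda_{j+1}$ and $\Gamma=\sum1/g_j$. For a diagonal matrix $N=\operatorname{diag}(\mu_i)$ write $\operatorname{osc}N=\max\mu_i-\min\mu_i$. We first record a uniform version of the linearisation in [13, Lemma 4.2].

**Lemma 5.1.** *Let $H\in M(\Lambda)$, $\eta=\|H-\Lambda\|$, and $H'=e^{-\alpha[H,N]}He^{\alpha[H,N]}$ with $N$ diagonal. Then $h_{ii}=\lambda_i+O(\eta^2)$, $\|H'-\Lambda\|=O(\eta)$, and*

$$h'_{ij}=\big(1-\alpha(\lambda_i-\lambda_j)(\mu_i-\mu_j)\big)h_{ij}+O(\eta^2)\qquad(i\ne j),\tag{14}$$

*uniformly for bounded $\operatorname{osc}(\alpha N)$. For every symmetric $\Xi=(\xi_{ij})$ with zero diagonal, $M(\Lambda)$ contains a curve $\Lambda+\epsilon\Xi+O(\epsilon^2)$.*

*Proof.* By (6) and Lemma 2.1(b), $\sum g_p\delta_p=\eta^2/2$, which gives the claim about $h_{ii}$. Since $\alpha[H,N]=O(\eta)$, we have $H'=H+\alpha[\Lambda,[H,N]]+O(\eta^2)$. This gives the claims about $H'$. For the curve take $e^{-\epsilon\Omega}\Lambda e^{\epsilon\Omega}$, where $\Omega$ is skew-symmetric with $\omega_{ij}=\xi_{ij}/(\lambda_i-\lambda_j)$. $\square$

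Call a step *$\beta$-bounded* if $S\operatorname{osc}(\alpha N)\le\beta$. The steps of (5) are $1$-bounded, as is the constant step $\alpha^c$. By (14), a fixed ordered target with a positive constant time-step can make $\Lambda$ stable only if the step is $2$-bounded.

In the next theorem the targets need not be ordered. They may be chosen with complete knowledge of the initial matrix and its spectrum.

**Theorem 5.2.** *Let the spectrum be simple, let $\beta\ge1$, and suppose $\kappa\ge8\beta^2$. For every $T\ge1$ there are matrices $H_0\ne\Lambda$ in $M(\Lambda)$, arbitrarily close to $\Lambda$, with the following property. Every sequence of $T$ $\beta$-bounded steps with diagonal targets, with any permutations between the steps, gives*

$$\|H_T-\Lambda\|\ge\|E(H_T)\|\ge n^{-1/2}e^{-8\beta^2T/\kappa}\|H_0-\Lambda\|.$$

*Proof.* Permutations do not change $\|E(H)\|$, and they can be removed by relabelling the subsequent targets. Absorb each time-step into its target. Take $H_0=\Lambda+\epsilon\Xi+O(\epsilon^2)$, where $\Xi$ has ones on the two diagonals adjacent to the main one and zeros elsewhere. Let $m_{jk}$ be the value of $\mu_j-\mu_{j+1}$ at step $k$. By Lemma 5.1, uniformly over the admissible targets,

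$$(H_T)_{j,j+1}=\epsilon\pi_j+O(\epsilon^2),\qquad\pi_j=\prod_{k=0}^{T-1}(1-g_jm_{jk}).$$

Let $G=\{j:g_j\le S/(2\beta)\}$. Fewer than $2\beta$ indices lie outside $G$. Hence

$$\sum_{j\in G}\frac1{g_j}\ge\Gamma-\frac{4\beta^2}S\ge\frac\Gamma2,$$

and $G$ is a union of at most $3\beta$ intervals. On each interval the sum of the $m_{jk}$ over $j$ telescopes, and so is at most $\beta/S$.

For $j\in G$ we have $|g_jm_{jk}|\le\frac12$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,

$$\sum_{j\in G}\frac{\log(1-g_jm_{jk})}{g_j}\ge-\sum_{j\in G}m_{jk}-\sum_{j\in G}g_jm_{jk}^2\ge-\frac{4\beta^2}S.$$

Now sum over $k$. The mean of $\log\pi_j$ over $G$, with weights proportional to $1/g_j$, is at least $-8\beta^2T/\kappa$. So some $\pi_j$ is at least $e^{-8\beta^2T/\kappa}$, and

$$\|E(H_T)\|\ge\sqrt2\,\epsilon\, e^{-8\beta^2T/\kappa}-O(\epsilon^2).$$

As $\|H_0-\Lambda\|=\sqrt{2(n-1)}\,\epsilon+O(\epsilon^2)$, the result holds for all sufficiently small $\epsilon>0$. $\square$

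*Remark 5.1.* Suppose a rule with $\beta$-bounded steps satisfies $\|H_k-\Lambda\|\le Ce^{-\tau k}\|H_0-\Lambda\|$ on a neighbourhood of $\Lambda$. Letting $T\to\infty$ in Theorem 5.2 shows that $\tau\le8\beta^2/\kappa$. For $\beta=1$ the hypothesis on $\kappa$ holds whenever $n\ge4$. The best local exponent is then at most $8/\kappa$, while (5) with $s\le4S$ achieves $1/(536\kappa)$ globally.

The variable time-step $\alpha^*$ need not be $\beta$-bounded for an absolute constant $\beta$. We compare with it separately, using the two-mode zigzag familiar from steepest descent [2].

**Proposition 5.3.** *Let the spectrum be simple, $n\ge3$, and $\mu_1>\dots>\mu_n$. Put*

$$L=S\operatorname{osc}N,\qquad\gamma=\min_jg_j(\mu_j-\mu_{j+1}),\qquad\kappa_N=L/\gamma.$$

*Then $\kappa_N\ge\kappa$. For (1) with either time-step in (2), and for every $T\ge1$,*

$$\limsup_{H_0\to\Lambda}\frac{\|H_T-\Lambda\|}{\|H_0-\Lambda\|}\ge\theta^T,\qquad\theta=\frac{\kappa_N-1}{\kappa_N+1}.$$

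*Proof.* Summing $\mu_j-\mu_{j+1}\ge\gamma/g_j$ gives $\kappa_N\ge\kappa>1$.

If $H=\Lambda+\epsilon\Xi+o(\epsilon)$ with $\Xi\ne0$ of zero diagonal, then the time-step at $H$ tends to

$$a(\Xi)=\alpha^c\qquad\text{or}\qquad a(\Xi)=\frac{\|[\Xi,N]\|}{2\|\Lambda\|\|[N,[\Xi,N]]\|},$$

respectively. In both cases $a$ is continuous. It is unchanged by scaling $\Xi$ or by changing the signs of its entries.

Let $a_0=2/(L+\gamma)$. Let $\Xi_0$ be supported on a pair $\{j,j+1\}$ attaining $\gamma$, and $\Xi_1$ on the pair $\{1,n\}$. There are three cases.

- If $a(\Xi_0)\le a_0$, the linear part of (14) multiplies $\Xi_0$ by a factor at least $\theta$.
- If $a(\Xi_1)\ge a_0$, it multiplies $\Xi_1$ by a factor at most $-\theta$.
- Otherwise some convex combination of $\Xi_0$ and $\Xi_1$ has $a=a_0$. Its two components are multiplied by $\theta$ and $-\theta$.

In each case the step leaves the value of $a$ unchanged, so the same factors apply at all $T$ steps. $\square$

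*Remark 5.2.* Equality $\kappa_N=\kappa$ holds when $\mu_j-\mu_{j+1}$ is proportional to $1/g_j$, which is the known optimal tuning [1], [17]. For any target fixed in advance, let $g_j\to0$ at an index where $\mu_j-\mu_{j+1}$ is smallest, keeping the other gaps fixed. Then $\kappa_N/\kappa$ tends to a limit of at least $n-1$. On such spectra the global exponent of (5) exceeds the local stability exponent of (1) by a factor of order at least $n$.

The bound on the step length in Theorem 5.2 cannot be omitted.

**Proposition 5.4.** *Let the spectrum be simple.*

(a) *For $H$ near $\Lambda$, there is a cycle of $\lceil n/2\rceil$ steps, with diagonal targets computed from the diagonal of $H$, whose result $H^+$ satisfies $\|H^+-\Lambda\|=O(\|H-\Lambda\|^2)$.*

(b) *For spectra outside a proper algebraic set, no cycle of fewer steps, with diagonal targets and $\operatorname{osc}(\alpha N)$ bounded as $H\to\Lambda$, achieves $\|H^+-\Lambda\|=o(\|H-\Lambda\|)$.*

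*Proof.* (a) The edges of the complete graph on $\{1,\dots,n\}$ can be partitioned into $\lceil n/2\rceil$ forests [15]. For each forest take one step with $\alpha=1$. Its target is determined by setting $\mu_i=0$ at one vertex of each tree and requiring

$$\mu_i-\mu_j=\frac1{h_{ii}-h_{jj}}$$

on each edge $\{i,j\}$. These targets are bounded near $\Lambda$. For every pair $i\ne j$, one of the successive factors in (14) is $O(\eta)$ and the others are bounded. Lemma 5.1 gives the assertion.

(b) For a cycle of distinct vertices $i_1,\dots,i_l$, with $l\ge3$ and $i_{l+1}=i_1$, consider

$$\sum_{b=1}^l\frac1{\lambda_{i_b}-\lambda_{i_{b+1}}}.$$

This rational function has a pole along $\lambda_{i_1}=\lambda_{i_2}$, so it is not identically zero. Exclude the spectra at which any such sum vanishes. The differences $\mu_i-\mu_j$ sum to zero around a cycle, so the pairs whose factor in (14) vanishes at a given step form a forest. There are at most $n-1$ of them.

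With fewer than $n/2$ steps, some pair therefore has a nonzero product of factors. By compactness, the largest modulus of these products is bounded away from zero when $\operatorname{osc}(\alpha N)$ is bounded. Apply Lemma 5.1 with all off-diagonal entries of $\Xi$ equal to one. $\square$

*Remark 5.3.* The two methods can be combined. Follow each $\lceil n/2\rceil$ steps of (5) by a trial of the cycle in (a), and keep its sorted result only if it is defined and lowers $F$. Every round multiplies $F$ by at most $\rho^{\lceil n/2\rceil}$. By Lemma 2.1(b) and (12), $F$ is comparable to $\|H-\Lambda\|^2$ on ordered matrices. The rounds thus converge from every matrix with simple spectrum, and ultimately do so quadratically.

## 6. Associated orthogonal algorithm and singular values

The permutations in (5) need not be applied to the matrix. Let $\Pi_k$ be the permutation used at step $k$, and put

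$$W_k=\Pi_0\cdots\Pi_{k-1},\qquad\tilde N_k=W_kN_kW_k^T,$$

with $W_0=I$. The associated orthogonal recursion is

$$U_{k+1}=U_ke^{\alpha_k[U_k^TH_0U_k,\tilde N_k]},\qquad U_0=I.\tag{15}$$

By induction, $U_k^TH_0U_k=W_kH_kW_k^T$. Thus $\tilde N_k$ is simply the projection onto the positions of the $p_k$ largest diagonal entries of $U_k^TH_0U_k$. The following result dispenses with the assumption of distinct eigenvalues in [13, Theorem 6.1].

**Theorem 6.1.** *Under the hypotheses of Theorem 4.4, the solution of (15) converges to an orthogonal matrix $U_\infty$ such that $U_\infty^TH_0U_\infty$ is diagonal. Moreover,*

$$\|U_k-U_\infty\|\le67\,ns\Gamma\rho^{k/2}.$$

*Proof.* We have $\|[H_k,N_k]\|^2\le2w(H_k)$ and $\alpha_k\le1/s$. By (10), $\alpha_kw(H_k)\le F(H_k)$. Hence

$$\|U_{k+1}-U_k\|^2\le2\alpha_k^2w(H_k)\le\frac{2F(H_k)}s\le\frac{n^2}4\rho^k.$$

Take square roots and sum the geometric series, using $1-\sqrt\rho\ge1/(134s\Gamma)$. Finally, $\|E(U_k^TH_0U_k)\|=\|E(H_k)\|\to0$. $\square$

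Now let $A\ne0$ be a real $m\times n$ matrix, $m\ge n$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. As in [13, §5], form

$$\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

Its eigenvalues are the numbers $\pm\sigma_i$ together with $m-n$ zeros. Theorem 4.4(iii) therefore has the following consequence.

**Corollary 6.2.** *Apply (5) to $\operatorname{sort}(\hat A)$ with $s\ge2\sigma_1$, and let $\rho$ be formed from the spectrum of $\hat A$. The first $n$ diagonal entries of the $k$th iterate differ from $\sigma_1,\dots,\sigma_n$ by at most $(m+n)\sigma_1\rho^{k/2}$.*

Unlike the singular value algorithm of [13], this procedure does not retain the block form of $\hat A$.

## 7. Computational considerations

The algorithm needs only one spectral quantity, the upper bound $s$. Let $B=H_0-n^{-1}(\operatorname{tr}H_0)I$, so that $S/2\le\|B\|_2\le S$. Let $b$ be the least of $1,2,4,\dots$ with $2b\ge\log_2n$. Then

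$$s=2\|B^b\|^{1/b}\qquad\text{satisfies}\qquad S\le s\le2n^{1/(2b)}\|B\|_2\le4S.$$

This requires $O(\log\log n)$ matrix squarings, performed once.

All the numbers $w_p$ are obtained in $O(n^2)$ operations from $w_0=0$ and

$$w_p=w_{p-1}+\sum_{j=1}^n(j-p)h_{pj}^2.$$

Selecting the target and sorting therefore cost less, in order of magnitude, than the dense matrix exponential already present in (1).

All results above assume exact arithmetic and exact exponentials. They compare iteration counts among Lie-bracket recursions, and no claim is made about running time relative to the QR or Jacobi methods.

## 8. Conclusion

With sorting and a suitably chosen projection as target, the Lie-bracket recursion has a single fixed point, and its potential contracts by an explicit factor at every step from every initial matrix. For a simple spectrum with $n\ge4$ and $1$-bounded steps, the best possible exponent is of order $1/\kappa$, and the algorithm attains this order without knowing the gaps.

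We have not determined the sharp constant in the exponent, or the optimal dependence on multiplicities. The best global iteration count when long steps are allowed also remains open.
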